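# Allocation of Indivisible Items with a Common Preference Graph: The Gap of the Counting Bound for Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k$ agents share a directed acyclic preference graph on a set of indivisible items. An agent's satisfaction is the number of items reachable from its bundle. An item reachable from $p$ items can contribute to at most $\min\{k,p\}$ agents, which bounds the total satisfaction. Chiarelli et al. showed that this counting bound is attained on polytrees and on two classes of treewidth two. We determine how quickly this property is lost.

Let $\rho(t)$ be the worst ratio between the optimum and the counting bound on graphs of treewidth at most $t$, in the lower limit as $k\to\infty$. By a construction and a matching randomized allocation, we prove that
$$\rho(t)=\Big(1-\frac1e\Big)\Big(1+\frac1{2t}\Big)+o\Big(\frac1t\Big)\qquad(t\to\infty).$$
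For treewidth two we show $19/27\le\rho(2)<0.769$. For outerplanar graphs the limiting ratio is exactly $5/6$, and the counting bound is attained on all of them if and only if $k\le4$.

## 1 Introduction

When indivisible items are distributed within a group, its members may agree on some comparisons between items without being able to give numerical values. Chiarelli, Dallard, Darmann, Lendl, Milanič, Muršič and Pferschy [5] model this by a common directed acyclic *preference graph* $G=(V,A)$ on $n$ items. An agent *dominates* an item $v$ if it receives an item from $\operatorname{pred}[v]$, the set of vertices from which $v$ is reachable (including $v$). Its *satisfaction* is the number of items it dominates, and its *dissatisfaction* is the number of remaining items. The aim is to give disjoint bundles to $k$ agents so as to minimize total dissatisfaction or, equivalently, to maximize total satisfaction.

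The maximum total satisfaction $\mathrm{OPT}(G,k)$ obeys the *counting bound*
$$\mathrm{OPT}(G,k)\le \mathrm{UB}(G,k):=\sum_{v\in V}\min\{k,|\operatorname{pred}[v]|\}.$$
An allocation attaining this bound is called *good*. The algorithms of [5] for polytrees, $s,t$-series-parallel graphs and out-cacti all work by constructing a good allocation. On the other hand, [5] gives an oriented subdivision of $K_4$ that has no good allocation for three agents. In fact, a single undirected cycle can be an obstruction.

**Example 1.** Take three items $x_1,x_2,x_3$, each with one private in-neighbor. For each pair $i<j$, add an item with in-neighbors $x_i$ and $x_j$. Each added item is reachable from exactly five items. A good allocation to five agents would therefore have to give the first six items to six different agents.

It is natural to ask how close to good an allocation can always be when the graph is tree-like.

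### 1.1 Contribution of the paper

Let $\rho_k(t)$ be the infimum of $\mathrm{OPT}(G,k)/\mathrm{UB}(G,k)$ over all preference graphs of treewidth at most $t$, and let $\rho(t)=\liminf_{k\to\infty}\rho_k(t)$. The polytree theorem of [5] gives $\rho(1)=1$. Giving each item to a uniformly random agent shows that the ratio is never below $1-1/e$.

Our main result (Section 4) determines the advantage of bounded treewidth over this baseline, including its leading constant. As $t\to\infty$,
$$\rho(t)=\Big(1-\frac1e\Big)\Big(1+\frac1{2t}\Big)+o\Big(\frac1t\Big).$$
The examples encode a coupon collector process in a tree decomposition. A coloring argument, valid for every $k$, gives a guarantee whose second-order term is too small by a factor of $e-1$ (Section 3). To recover this factor for large $k$, we allocate in phases and use the fact that the part of a bag not yet dominated by an agent keeps shrinking.

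Section 5 concerns treewidth two. We show that $\rho(2)<0.769$. There are instances in which the counting bound certifies a total dissatisfaction of only $o(kn)$, while every allocation has total dissatisfaction above $0.23\,kn$. For outerplanar graphs we obtain the exact limiting ratio $5/6$, and we find all $k$ for which good allocations always exist.

### 1.2 Related work

The closest work is [5]; the min-max objective is treated in [6]. Maximizing total satisfaction is a special case of Set $k$-Cover, for which the guarantee $1-1/e$ of a random partition is due to Abrams, Goel and Plotkin [1]. Bhore, Chan and Manurangsi [4] improve on $1-1/e$ for maximum coverage in set systems of small shallow-cell complexity. There, one selects a single subfamily rather than a partition.

Agnarsson, Egilsson and Halldórsson [2] study colorings in which, after reversing the arcs, every set $\operatorname{pred}[v]$ has pairwise distinct colors. The set system behind Example 1 is among their examples. Aloupis et al. [3] use more than $k$ colors so that each geometric range $R$ sees $\min\{k,|R|\}$ of them, and Theorem 3 starts from a coloring of this kind. The set system in Theorem 7 is the path-and-sibling hypergraph used by Pach, Tardos and Tóth [8]. In Lemma 6 we divide by the probability of being unblocked, a standard device in online rounding (see, e.g., [7]).

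## 2 Preliminaries

The set of agents is $K=[k]=\{1,\dots,k\}$. We write $\operatorname{pred}(v)=\operatorname{pred}[v]\setminus\{v\}$, $N^-(v)$ for the set of in-neighbors of $v$, and $y_+=\max\{y,0\}$. Given an allocation, $d(v)$ denotes the number of agents dominating $v$, so the total satisfaction is $\sum_v d(v)$. Treewidth, outerplanarity, connectivity and cycles refer to the underlying undirected graph.

Tree decompositions are rooted, and $B_z$ is the bag at node $z$. The *top* of a nonempty subtree is its node closest to the root. If two subtrees intersect, then both contain the deeper of their two tops.

Fix a linear order on $V$, and let $T(v)$ consist of the first $\min\{k,|\operatorname{pred}[v]|\}$ elements of $\operatorname{pred}[v]$. Thus $\mathrm{UB}(G,k)=\sum_v|T(v)|$.

**Observation 1.** *Let $O\subseteq V$ be closed under taking predecessors, and let $x\in V$. In any tree decomposition, the set of nodes $z$ with $x\in\bigcup_{u\in B_z\cap O}T(u)$ is either empty or a subtree containing every node whose bag contains $x$.*

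*Proof.* Let $v\in O$ and $x\in T(v)$. Every vertex $u$ on a directed path from $x$ to $v$ lies in $O$ and satisfies $x\in\operatorname{pred}[u]\subseteq\operatorname{pred}[v]$. Hence $x\in T(u)$. So $\{u\in O:x\in T(u)\}$ is connected and contains $x$, and the bags meeting this set form a subtree. ∎

## 3 General results

All our examples use the following lemma.

**Lemma 2.** *Let $H$ be a directed acyclic graph, $X$ a set of sources of $H$, $m$ a positive integer, and $\mu$ a probability distribution on $V(H)$. Put $X_v=X\cap\operatorname{pred}[v]$ and $\beta=\mathbb E_{v\sim\mu}\min\{1,|X_v|/m\}$. Suppose that every random set $R\subseteq X$ with $\Pr(x\in R)\le1/m$ for all $x$ satisfies*
$$\Pr(R\cap X_v\ne\emptyset)\le\alpha,$$
*where $v\sim\mu$ is independent of $R$. Then adding pendant vertices to $H$ yields graphs $G_k$, with $n_k$ vertices, such that as $k\to\infty$,*
$$\mathrm{OPT}(G_k,k)\le(\alpha+o(1))kn_k,\qquad \mathrm{UB}(G_k,k)\ge(\beta-o(1))kn_k.$$

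*Proof.* Let $k\ge m$ and $b=\lfloor k/m\rfloor$. Give each $x\in X$ exactly $b-1$ new in-neighbors. Give each $v\in V(H)$ exactly $\lfloor k^2\mu(v)\rfloor$ new out-neighbors. Then $n_k=k^2+O(k)$, and the vertices other than the new out-neighbors contribute $O(k^2)$ to both quantities.

Consider any allocation, and let $R$ be the set of vertices of $X$ dominated by a uniformly random agent. Then $\Pr(x\in R)\le b/k\le1/m$. An agent dominating a new out-neighbor $v'$ of $v$ dominates a vertex of $X_v$, owns a vertex of $H$, or owns $v'$. Thus the total satisfaction is at most $\alpha k^3+O(k^2)$.

The contribution of $v'$ to the counting bound is at least $\min\{k,b|X_v|\}\ge bm\min\{1,|X_v|/m\}$. Hence the counting bound is at least $\beta k^3-O(k^2)$. ∎

Next we give a guarantee for every number of agents.

**Theorem 3.** *For all $k,t\ge1$, we have $\rho_k(t)\ge1-\big(1-\frac1{t+1}\big)^{t+1}$.*

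*Proof.* Put $w=t+1$, take a tree decomposition with bags of size at most $w$, and apply Observation 1 with $O=V$. Each node lies in at most $wk$ of the resulting subtrees. Coloring greedily by nondecreasing depth of the tops uses at most $wk$ colors and gives intersecting subtrees different colors. In particular, the items of each $T(v)$ have distinct colors.

Distribute the $wk$ colors uniformly at random, $w$ to each agent, and give each agent the items of its colors. If $|T(v)|=sk$, then a fixed agent dominates $v$ with probability at least $1-(1-s/w)^w$. By concavity this is at least $s\big(1-(1-1/w)^w\big)$. Summing over agents and vertices proves the theorem. ∎

## 4 The worst case for large treewidth

The bound in Theorem 3 equals $1-1/e+1/(2et)+O(t^{-2})$. We now determine the correct second-order term.

**Theorem 4.** *As $t\to\infty$,*
$$\rho(t)=\Big(1-\frac1e\Big)\Big(1+\frac1{2t}\Big)+o\Big(\frac1t\Big).$$
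*The same formula holds for $\limsup_{k\to\infty}\rho_k(t)$.*

We begin with the examples. For $r\ge1$, define $\varphi(j)=\sum_{l=0}^{j-1}\frac r{r-l}$ for $j=0,\dots,r$, and interpolate linearly. The function $\varphi$ is increasing and convex, and $\varphi(r)\ge r$. Put $\gamma_r=\varphi^{-1}(r)/r$. For instance, $\gamma_2=3/4$ and $\gamma_3=13/18$.

**Theorem 5.** *For every $t\ge2$, we have $\limsup_{k\to\infty}\rho_k(t)\le\gamma_{t-1}$. Moreover, $\gamma_r=(1-1/e)\big(1+\frac1{2r}\big)+O(r^{-2})$.*

*Proof.* Let $r=t-1$, fix $m\ge2$, and consider the words over $[r]$ of length at most $rm$. If the letter $i$ occurs in a word $\sigma$, let $\sigma[i]$ be the longest prefix of $\sigma$ ending in $i$.

The graph $H$ has a source $x_\sigma$ for each word with $|\sigma|<rm$, and these sources form $X$. It also has a vertex $y_\sigma$ for each nonempty word, and one further isolated vertex. The in-neighbors of $y_{\sigma i}$ are $x_\sigma$ and, if $i$ occurs in $\sigma$, the vertex $y_{\sigma[i]}$.

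Let $Y_\sigma=\{y_{\sigma[i]}: i\text{ occurs in }\sigma\}$. Subdivide each edge of the tree of words. Give $\sigma$ the bag $Y_\sigma\cup\{x_\sigma\}$, omitting $x_\sigma$ at the leaves. Give the node between $\sigma$ and $\sigma i$ the bag $Y_\sigma\cup\{x_\sigma,y_{\sigma i}\}$. Together with a bag for the isolated vertex, this is a tree decomposition of width at most $r+1=t$.

To sample $v\sim\mu$, choose a word $\sigma$ of length $rm$ and a letter $i$, uniformly and independently. Let $v=y_{\sigma[i]}$, or let $v$ be the isolated vertex if $i$ does not occur. Then
$$X_v=\{x_\tau:\tau i\text{ is a prefix of }\sigma\}.$$
The size of this set is binomial with mean $m$, so $\beta\ge1-m^{-1/2}$.

Let $R$ be as in Lemma 2, and reveal $\sigma$ letter by letter. Whenever the current prefix $\tau$ has $x_\tau\in R$, we *collect* the next letter. The expected number of collecting steps is at most $rm/m=r$.

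If $j<r$ distinct letters have been collected, then a collecting step finds a new one with probability $(r-j)/r$. It therefore increases $\varphi(j)$ by $1$ in expectation. So the final number $Z$ of distinct collected letters satisfies $\varphi(\mathbb EZ)\le\mathbb E\varphi(Z)\le r$, and
$$\Pr(R\cap X_v\neq\emptyset)=\mathbb EZ/r\le\gamma_r.$$
Pendant vertices keep the treewidth at most $t$. The first assertion follows from Lemma 2 by letting $m\to\infty$.

The expansion of the harmonic numbers gives, uniformly for real $0\le j\le0.7r$,
$$\frac{\varphi(j)}r=\ln\frac{r+1/2}{r-j+1/2}+O(r^{-2}).$$
Thus $\varphi^{-1}(r)=(1-1/e)(r+1/2)+O(1/r)$. ∎

The idea of the matching allocation is as follows. After a fraction $\tau$ of the items has been handed out, the sets $T(u)$ of the vertices in a bag that a typical agent does not dominate contain at most about $e^{-\tau}tk$ items, rather than $tk$. The argument of Theorem 3 should then work with fewer colors. However, these sets depend on the agent, so the agents cannot use a common coloring. The next lemma replaces it.

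**Lemma 6.** *For $0<\varepsilon<1/2$ and $L\ge1$ there is a function $\eta(k)\to0$ with the following property. Let $X$ be a finite set of items. For each $a\in K$ and $x\in X$, let $F_a(x)$ be a possibly empty subtree of a rooted tree. Suppose that*

1. *for each $x$, the nonempty subtrees $F_a(x)$ have at most $L$ distinct tops;*
2. *for each $a$, every node lies in at most $(1-2\varepsilon)k$ of the subtrees $F_a(x)$.*

*Then there is a random allocation $\pi$ of $X$ in which the subtrees $F_a(x)$, $x\in\pi(a)$, are pairwise disjoint for each $a$. It satisfies $\Pr(x\in\pi(a))\le1/k$ for all $a$ and $x$, and*
$$\sum_{a:F_a(x)\ne\emptyset}\Big(\frac1k-\Pr(x\in\pi(a))\Big)\le\eta(k)\qquad\text{for every }x.$$

*Proof.* We may assume that $\kappa:=\varepsilon^{-1}k^{-1/2}\le1/2$. Put $\theta=k^{-1/8}$.

We first fix one top for each item. For each $x$, group the agents with $F_a(x)\neq\emptyset$ by the top of this subtree, and discard groups of size less than $\sqrt k$. Independently for each $x$, select at most one remaining group, choosing a group $\Gamma$ with probability $|\Gamma|/k$. Let $c(x)$ be its top. Set $\omega_a(x)=1/|\Gamma|$ for agents in the selected group and $\omega_a(x)=0$ for all others. Then $\omega_a(x)\le k^{-1/2}$. Its mean is $1/k$ if $a$ lies in a group that was not discarded, and $0$ otherwise.

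Set $q_a(x)=(1-\theta)\omega_a(x)$ if $\omega_a(x)>0$ and
$$\sum_{y:\,c(x)\in F_a(y)}\omega_a(y)\le1-\varepsilon.\tag{1}$$
Otherwise set $q_a(x)=0$. Conditional on $\omega_a(x)>0$, the node $c(x)$ is the top of $F_a(x)$. The terms of (1) with $y\ne x$ are then independent, and their sum has mean at most $1-2\varepsilon$ and variance at most $k^{-1/2}$. The remaining term is at most $\varepsilon/2$. Chebyshev's inequality gives
$$\sum_{a:F_a(x)\ne\emptyset}\Big(\frac1k-\mathbb Eq_a(x)\Big)\le Lk^{-1/2}+\theta+4\varepsilon^{-2}k^{-1/2}.\tag{2}$$

From now on, condition on the selected groups. Process the items that have a selected group by nondecreasing depth of $c(x)$. If $q_a(x)>0$, let $Q_a(x)$ be the set of earlier items $y$ with $q_a(y)>0$ and $F_a(y)\cap F_a(x)\neq\emptyset$. All these subtrees contain $c(x)$. If $q_a(x)=0$, let $Q_a(x)=\emptyset$.

Let $\xi_a(x)$ indicate that $a$ *requests* $x$. Given all earlier requests, this happens with probability
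$$h_a(x)=q_a(x)\,\frac{1-\sum_{y\in Q_a(x)}\xi_a(y)}{1-\sum_{y\in Q_a(x)}q_a(y)}.\tag{3}$$
By induction, the items requested by $a$ have disjoint subtrees, the numerator in (3) is $0$ or $1$, and $\mathbb E\xi_a(x)=q_a(x)$. By (1), we have $h_a(x)\le\kappa$.

Put $H(x)=\sum_ah_a(x)$. If $H(x)\le1$, we make the requests for $x$ mutually exclusive and grant the request, if there is one. If $H(x)>1$, we make the requests independently and leave $x$ unallocated. In view of (2), it remains to show that the expected number $\mathbb E[H(x)\mathbf 1_{H(x)>1}]$ of refused requests tends to zero uniformly.

The variables $\Delta_a(y)=\xi_a(y)-h_a(y)$ have mean zero given the requests for earlier items. Since (3) is affine, induction gives, for fixed $x$,
$$h_a(x)=q_a(x)+\sum_{y\text{ before }x}b_a(y)\Delta_a(y)$$
with nonrandom coefficients $b_a(y)$. Terms belonging to different items $y$ are uncorrelated. For both exclusive and independent requests, the conditional variance of $\sum_ab_a(y)\xi_a(y)$ is at most
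$$\sum_ab_a(y)^2h_a(y)\le2\sum_ab_a(y)^2h_a(y)(1-h_a(y)).$$
Taking expectations and summing over $y$ yields
$$\operatorname{Var}H(x)\le2\sum_a\operatorname{Var}h_a(x)\le2\kappa\sum_aq_a(x)\le2\kappa.$$
Since $\mathbb EH(x)\le1-\theta$, the inequality $H(x)>1$ implies $H(x)\le(H(x)-\mathbb EH(x))^2/\theta^2$. Hence the expected number of refused requests is at most $2\kappa/\theta^2=2\varepsilon^{-1}k^{-1/4}$. ∎

*Proof of Theorem 4.* Theorem 5 gives the upper bound. For the lower bound, fix an integer $J\ge6$, and put $\varepsilon=1/J$ and $w=t+1$. We take $w$ large in terms of $J$, and then $k$ large in terms of $w$ and $J$. No threshold depends on the graph. Fix a tree decomposition with bags of size at most $w$.

The allocation is built in *phases* $i=0,\dots,J-1$. Phase $i$ consists of
$$n_i=\Big\lceil\frac{\varepsilon we^{-i\varepsilon}}{1-5\varepsilon}\Big\rceil\le w$$
*rounds*. Number all rounds consecutively, and let $p_j=\varepsilon/n_i$ for a round $j$ of phase $i$. Then $\sum_jp_j=1$. Partition the items into sets $X_j$ by placing each item independently in $X_j$ with probability $p_j$. We use the parameters
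$$c_i=(\varepsilon/4)^{i+1},\qquad r_i=\lfloor c_iw\rfloor,\qquad\delta_i=(1+\varepsilon)^{-r_i},\qquad L_i=\lceil\delta_i^{-1/2}\rceil.$$
In all probabilities below, $a$ is a uniformly random agent, independent of the allocation process.

At the start of phase $i$, define for every agent $a$
$$U_a(z)=\bigcup\{T(u):u\in B_z\text{ is not dominated by }a\},\qquad D_a(x)=\{z:x\in U_a(z)\}.$$
These sets are not updated during the phase. For each item $x$, fix a path $P_x$ from a node whose bag contains $x$ up to the root. By Observation 1, $D_a(x)$ is empty or is a subtree containing the first node of $P_x$. Hence $\Pr(z\in D_a(x))$ is nonincreasing along $P_x$.

Divide $P_x$ into at most $L_i+1$ segments on which $\lfloor L_i\Pr(z\in D_a(x))\rfloor$ is constant. Call the highest node of each segment a *checkpoint* of $x$. The checkpoints depend only on the distribution of the earlier phases, so they are not random.

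In a round $j$ of the phase, agent $a$ is *overloaded* at $z$ if $|X_j\cap U_a(z)|>(1-2\varepsilon)k$. For $x\in X_j$, let $c$ be the highest checkpoint of $x$ in $D_a(x)$. If $c$ exists and $a$ is not overloaded at $c$, let $F_a(x)$ be the part of $D_a(x)$ at or below $c$. Otherwise let $F_a(x)=\emptyset$.

Conditional on the partition and all earlier rounds, allocate $X_j$ by Lemma 6 with $L=L_i+1$. Its first condition is clear. For the second, the subtrees $F_a(x)$ through a given node all contain the deepest of their tops, and $a$ is not overloaded there.

We prove the following statement by induction on $i=0,\dots,J$. For every node $z$ and every $S\subseteq B_z$, with $s=|\bigcup_{u\in S}T(u)|/k$,
$$\Pr(a\text{ dominates no vertex of }S\text{ after }i\text{ phases})\le\prod_j(1-p_js)_++se^{-c_iw},\tag{4}$$
where the product is over the rounds of these phases. This is trivial for $i=0$. Assume it for some $i<J$, and let $j$ be a round of phase $i$.

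**Claim 1.** *At any fixed node $z$, agent $a$ is overloaded with probability at most $(w+2)\delta_i$.*

*Proof.* Write $\tau=i\varepsilon$, $r=r_i$ and $M=|U_a(z)|/k$. For a sequence $(u_1,\dots,u_r)\in B_z^r$, put
$$s_l=\big|T(u_l)\setminus(T(u_1)\cup\dots\cup T(u_{l-1}))\big|/k\in[0,1].$$
Let $Y$ be the sum of $s_1\cdots s_r$ over the sequences of vertices not dominated by $a$ at the start of the phase. For fixed $u_1,\dots,u_{l-1}$, the sum of $s_l$ over undominated $u_l$ is at least $M-(l-1)$. Thus $Y\ge(M-r)_+^r$.

By (4), a fixed sequence is counted with probability at most $e^{-\tau(s_1+\dots+s_r)}+we^{-r}$. Since $se^{-\tau s}\le e^{-\tau}$ for $s,\tau\in[0,1]$, we obtain
$$\mathbb EY\le w^r(e^{-\tau r}+we^{-r})\le(w+1)(we^{-\tau})^r.$$
As $r\le\varepsilon we^{-\tau}$, Markov's inequality gives
$$\Pr\big(M>(1+2\varepsilon)we^{-\tau}\big)\le(w+1)\delta_i.$$

The set $U_a(z)$ is one of at most $2^w$ fixed sets $U$, each of size at most $wk$. For large $k$, Chebyshev's inequality shows that all of them satisfy $|X_j\cap U|\le p_j|U|+\varepsilon k$, except with probability at most $\delta_i$. Outside the two exceptional events,
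$$|X_j\cap U_a(z)|\le(1-5\varepsilon)(1+2\varepsilon)k+\varepsilon k\le(1-2\varepsilon)k.\qquad\triangle$$

**Claim 2.** *For every item $x$ and node $z$,*
$$\Pr\big(x\in X_j\text{ and }z\in D_a(x)\setminus F_a(x)\big)\le\delta_i':=1/L_i+(L_i+1)(w+2)\delta_i.$$

*Proof.* Let $z'$ be the lowest node of $P_x$ at or above $z$, and let $c'$ be the checkpoint of its segment. If $z\in D_a(x)$, then $z'\in D_a(x)$. The probability that $z'\in D_a(x)$ but $c'\notin D_a(x)$ is less than $1/L_i$. If both $z$ and $c'$ lie in $D_a(x)$, then $z\in F_a(x)$ unless $a$ is overloaded at some checkpoint of $x$. Claim 1 and a union bound finish the proof. △

Fix $z$ and $S$ as in (4). Let $O_j$ be the event that $a$ dominates no vertex of $S$ after round $j$.

**Claim 3.** $\Pr(O_j)\le(1-p_js)\Pr(O_{j-1})+s\big(\delta_i'+\eta(k)+k^{-1/2}\big)$.

*Proof.* Let $W=\bigcup_{u\in S}T(u)$, so that $|W|=sk$, and let $W'=\{x\in W\cap X_j:z\in F_a(x)\}$. Agent $a$ receives at most one item of $W'$, and receiving one excludes $O_j$. By Lemma 6, averaged over $a$,
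$$\Pr(O_{j-1})-\Pr(O_j)\ge\frac1k\mathbb E\big[\mathbf 1_{O_{j-1}}|W'|\big]-s\eta(k).$$
On $O_{j-1}$, we have $z\in D_a(x)$ for all $x\in W$. Thus Claim 2 gives
$$\mathbb E\big[\mathbf 1_{O_{j-1}}|W'|\big]\ge\mathbb E\big[\mathbf 1_{O_{j-1}}|W\cap X_j|\big]-sk\delta_i'.$$

The variable $|W\cap X_j|$ has mean $p_jsk$ and variance at most $sk$. The variance of $\mathbf 1_{O_{j-1}}$ is at most $s$. This is clear if $s\ge1$. If $s<1$, then $T(u)=\operatorname{pred}[u]$ for all $u\in S$, so $O_{j-1}$ fails only if $a$ is among the at most $sk$ owners of items in $W$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\mathbf 1_{O_{j-1}}|W\cap X_j|\big]\ge p_jsk\Pr(O_{j-1})-s\sqrt k.$$
Combining the three inequalities proves the claim. △

Iterating Claim 3 through the phase gives the product required in (4) for $i+1$, with error at most
$$s\Big(e^{-c_iw}+w\big(\delta_i'+\eta(k)+k^{-1/2}\big)\Big).$$
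Here $\delta_i'=O\big(w(1+\varepsilon)^{-c_iw/2}\big)$ and $\frac12\ln(1+\varepsilon)>\varepsilon/4$. For large $w$, and then large $k$, the error is therefore at most $se^{-c_{i+1}w}$. This completes the induction.

Now apply (4) with $i=J$ and $S=\{v\}$, so that $s=|T(v)|/k\le1$. The function $s\mapsto\prod_j(1-p_js)$ is convex on $[0,1]$. Consequently,
$$\mathbb E\,d(v)\ge|T(v)|\Big(1-\prod_j(1-p_j)-e^{-c_Jw}\Big).$$
Summing over $v$ shows that $\rho(t)$ is at least the factor in parentheses. We have $\prod_j(1-p_j)\le\exp\big(-1-\frac12\sum_jp_j^2\big)$, and as $w\to\infty$,
$$w\sum_jp_j^2=w\sum_{i=0}^{J-1}\frac{\varepsilon^2}{n_i}\longrightarrow(1-5\varepsilon)\sum_{i=0}^{J-1}\varepsilon e^{i\varepsilon}.$$
The right-hand side tends to $e-1$ as $J\to\infty$. Hence
$$\liminf_{t\to\infty}\,t\Big(\rho(t)-1+\frac1e\Big)\ge\frac{e-1}{2e},$$
which matches Theorem 5. ∎

## 5 Graphs with treewidth two

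For $t=2$, Theorem 5 gives only the trivial bound $\gamma_1=1$. A different construction shows that the loss is already substantial.

**Theorem 7.** *Let $s^*=0.7680\ldots$ be the positive solution of $2(1-s)e^s=1$. Then $19/27\le\rho(2)\le s^*$. Moreover, there are instances of treewidth two, with $k\to\infty$, in which $kn-\mathrm{UB}(G,k)=o(kn)$ but every allocation has total dissatisfaction above $0.23\,kn$.*

*Proof.* The lower bound is Theorem 3. For the upper bound, fix $m\ge2$ and consider the words over $[m]$ of length at most $m$. Create a vertex $y_\sigma$ for every word, a source $x_\sigma$ for every nonempty word, and a vertex $z_\sigma$ whenever $|\sigma|<m$. The arcs are
$$(y_\sigma,y_{\sigma i}),\quad(x_{\sigma i},y_{\sigma i}),\quad(x_{\sigma i},z_\sigma)\qquad(|\sigma|<m,\ i\in[m]).$$
Each block consists of $m$ internally disjoint paths between some $y_\sigma$ and $z_\sigma$, so the treewidth is two.

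Let $X$ consist of the vertices $x_\sigma$, and let $R$ be as in Lemma 2. For a uniformly random word $\sigma$ of length $j$, let $a_j$ and $\ell_j$ be the probabilities that $R$ misses $X_{y_\sigma}$ and $X_{z_\sigma}$, respectively. A union bound gives $a_j\ge1-j/m$.

For $j<m$, let $E$ be the event that $R$ misses $X_{y_\sigma}$, and let $N=|R\cap X_{z_\sigma}|$. Since $\mathbb EN\le1$,
$$m(a_j-a_{j+1})=\mathbb E[N\mathbf 1_E]\le1-\Pr(N\ge1\text{ and not }E)\le a_j+\ell_j.$$
With $\theta=1-1/m$, this reads $a_{j+1}\ge\theta a_j-\ell_j/m$. Iterating over the last $h=\lfloor s^*m\rfloor$ levels gives
$$a_m+\frac1m\sum_{j=m-h}^{m-1}\theta^{m-1-j}\ell_j\ge\theta^h\frac hm.$$
The coefficients on the left sum to $2-\theta^h$. After normalization, they define a distribution $\mu$ on vertices $v$ with $|X_v|=m$. Lemma 2 therefore applies with $\beta=1$ and
$$\alpha=1-\frac{\theta^hh/m}{2-\theta^h}.$$
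As $m\to\infty$, this tends to $1-s^*/(2e^{s^*}-1)=s^*$. Both assertions follow. ∎

For outerplanar graphs, which include all cactus graphs, we obtain a bound that is tight for every number of agents.

**Theorem 8.** *For every $k\ge1$, every outerplanar preference graph has an allocation with*
$$d(v)\ge\frac{5k-1}{6k}\min\{k,|\operatorname{pred}[v]|\}\qquad\text{for all }v\in V.\tag{5}$$
*The resulting guarantee $d(v)\ge\lceil(5k-1)/6\rceil$ for all vertices with $|\operatorname{pred}[v]|\ge k$ is best possible for every $k$, even on graphs with one cycle. Furthermore, the worst ratio $\mathrm{OPT}/\mathrm{UB}$ on outerplanar graphs tends to $5/6$ as $k\to\infty$, and all outerplanar preference graphs have good allocations if and only if $k\le4$.*

*Proof.* Put
$$g=\Big\lfloor\frac{2k-2}3\Big\rfloor,\qquad q=\Big\lfloor\frac{5k-2}6\Big\rfloor<k,\qquad f(y)=\min\Big\{y,\frac{y+g}2,q\Big\}.$$
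The function $f$ is concave and nondecreasing on $[0,\infty)$, and $f(0)=0$.

In topological order, give each vertex the least positive integer weight $\lambda(v)$ for which $f(\lambda(\operatorname{pred}[v]))$ is an integer. Here the weight of a set is the sum of its vertex weights. If $y$ is an integer and $f(y)$ is not, then $f(y+1)=\lceil f(y)\rceil$. Thus the weights exist, and
$$f(\lambda(\operatorname{pred}[v]))\le\lceil f(\lambda(\operatorname{pred}(v)))\rceil+1.\tag{6}$$
For $S\subseteq V$, let $\Phi(S)=f\big(\lambda(\bigcup_{u\in S}\operatorname{pred}[u])\big)$, and abbreviate $\Phi(\{v\})$ to $\Phi(v)$. This function is monotone, submodular, and integral on singletons.

**Claim 1.** *For any vertices $u_1,u_2,u_3$, there are sets $C_1,C_2,C_3\subseteq K$ with $|C_i|=\alpha_i:=\Phi(u_i)$ and $|C_i\cup C_j|=\beta_{ij}:=\lceil\Phi(\{u_i,u_j\})\rceil$.*

*Proof.* Put $D=\beta_{12}+\beta_{13}+\beta_{23}-\alpha_1-\alpha_2-\alpha_3$. For $\{i,j,l\}=\{1,2,3\}$, monotonicity, submodularity and integrality give
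$$\alpha_i\le\beta_{ij}\le\alpha_i+\alpha_j,\qquad\beta_{ij}\le\beta_{il}+\beta_{jl}-\alpha_l.\tag{7}$$

We first show that $D\le k$. If some $\alpha_i\ge\min\{g,q\}$, then $D\le2q-\alpha_i\le k$, because $2q\le k+g$ and $q<k$. Otherwise $\alpha_i=\lambda(\operatorname{pred}[u_i])$ for all $i$, so $\beta_{ij}\le(\alpha_i+\alpha_j+g+1)/2$. In this case the integer $D$ is at most $3(g+1)/2\le k+1/2$.

Let $W=\max\{\beta_{12},\beta_{13},\beta_{23},D\}\le k$. Place $W-\beta_{jl}$ agents in $C_i$ alone, $\beta_{il}+\beta_{jl}-\alpha_l-W$ agents in exactly $C_i$ and $C_j$, and $W-D$ agents in all three sets. These seven integers are nonnegative by (7), sum to $W$, and give the required cardinalities. △

Call a subgraph $G'$ of $G$ *feasible* if there are sets $C(v)\subseteq K$, for $v\in V(G')$, such that

- $|C(v)|=\Phi(v)$;
- $C(u)\subseteq C(v)$ for every arc $(u,v)$ of $G'$;
- the set $P(v)=\bigcup_{u\in N^-_{G'}(v)}C(u)$ has size at least $\Phi(N^-_{G'}(v))$.

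The function $\Phi$ is always computed in $G$. Single vertices and single arcs are feasible.

**Claim 2.** *Every cycle is feasible.*

*Proof.* The vertices with two in-neighbors on the cycle are pairwise nonadjacent on it. We can therefore triangulate the cycle by auxiliary chords so that the two neighbors of each such vertex are joined. Apply Claim 1 to each triangle.

Up to a permutation of $K$, an ordered pair of sets is determined by their sizes and the size of their union. Proceeding along the tree of triangles, we can thus make the solutions agree on shared chords. For an arc $(u,v)$ we have $\Phi(\{u,v\})=\Phi(v)$, which forces $C(u)\subseteq C(v)$. The third condition holds by the choice of chords. △

**Claim 3.** *If feasible subgraphs $G_1,G_2$ share at most one vertex, or share exactly one arc and its ends, then their union is feasible.*

*Proof.* The disjoint case is trivial. Write $P_i(v)$ and $N_i(v)$ for $P(v)$ and the in-neighborhood of $v$ in $G_i$. Let $u$ be the shared vertex, or the tail of the shared arc. Permute $K$ in the second solution so that the two sets $C(u)$ agree and their subsets $P_1(u),P_2(u)$ overlap as little as possible. Then
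$$|P_1(u)\cup P_2(u)|=\min\{\Phi(u),|P_1(u)|+|P_2(u)|\}\ge\Phi(N_1(u)\cup N_2(u)).$$

If an arc $(u,v)$ is shared, use the remaining freedom outside $C(u)$. Make the two sets $C(v)$ agree, with $P_1(v)\setminus C(u)$ and $P_2(v)\setminus C(u)$ overlapping as little as possible. Since $N_1(v)\cap N_2(v)=\{u\}$, submodularity gives
$$|P_1(v)\cup P_2(v)|=\min\{\Phi(v),|P_1(v)|+|P_2(v)|-\Phi(u)\}\ge\Phi(N_1(v)\cup N_2(v)).$$
All other conditions are inherited. △

An outerplanar graph is assembled from vertices, edges and cycles by gluing inner faces along edges, gluing blocks at cut vertices, and taking disjoint unions. Hence $G$ is feasible.

By (6), the set $C(v)\setminus P(v)$ contains at most one agent. Give $v$ to that agent if it exists, and otherwise to any agent outside $P(v)$. This is possible because $q<k$. By induction in topological order, every agent of $C(v)$ dominates $v$. With $m=\min\{k,|\operatorname{pred}[v]|\}$, we obtain
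$$d(v)\ge|P(v)|+1\ge f(m-1)+1=\min\Big\{m,\frac{m+g+1}2,q+1\Big\}.$$
Now $g+1\ge(2k-1)/3$, $q+1\ge(5k-1)/6$ and $m\le k$ imply (5). For $k\le4$, the right-hand side of (5) exceeds $m-1$, so the allocation is good.

For tightness, take the six-cycle with three sources $x_1,x_2,x_3$ and three sinks. Any $j$ of the sources reach at most $j+1$ sinks. Lemma 2, with $m=2$ and $\mu$ uniform on the sinks, therefore applies with $\alpha=(3/2+1)/3=5/6$ and $\beta=1$. Together with (5), this gives the limiting ratio $5/6$.

Finally, for $k\le2$ the guarantee $\lceil(5k-1)/6\rceil$ equals $k$. For $k\ge3$, add pendant in-neighbors so that the three sets $\operatorname{pred}[x_i]$ have sizes $\lfloor k/2\rfloor$, $\lfloor k/2\rfloor$ and $\lceil k/2\rceil-1$. Each sink is then reachable from at least $k$ items. Allowing for the three owners of the sinks, the sum of $d(v)$ over the sinks is at most $k+(3k/2-1)+3$. Some sink therefore has
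$$d(v)\le\lfloor(5k+4)/6\rfloor=\lceil(5k-1)/6\rceil.$$
For $k\ge5$ this is less than $k$, so no good allocation exists. ∎

## 6 Conclusions

The counting bound is exact on polytrees [5]. With many agents, the fraction of it that can always be achieved falls to $5/6$ on outerplanar graphs and below $0.769$ at treewidth two. For large treewidth $t$, it exceeds the guarantee $1-1/e$ of a random allocation by $(1-1/e+o(1))/(2t)$. These results measure the quality of the bound and do not address the complexity of finding an optimal allocation.

We have not determined $\rho(2)$, which Theorem 7 places between $19/27$ and $0.7680\ldots$ Also, our proof of Theorem 4 needs $k$ to be exponentially large in $t$, and the precise behavior of $\rho_k(t)$ for comparable $k$ and $t$ is left open.
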